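\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\FA}{\mathbf{A}}
\newcommand{\Ff}{\mathbf{f}}
\newcommand{\Fx}{\mathbf{x}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\Alg}{\mathfrak{A}}
\newcommand{\dg}{\mathsf{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{(#1\,|\,#2)}
\newcommand{\IP}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Linear Quadratic Graphon Field Games\\ Beyond the Escape Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear quadratic graphon field games (LQ-GFGs) are solved through one Riccati equation for each eigenvalue of the limit graphon, and these equations may have a finite escape time $T_*$. We determine the behaviour of the linear feedback Nash equilibria of the $N$-agent games beyond $T_*$, for scalar states and convergent sequences of graphs with bounded weights. First, when the critical eigenvalue is simple, we identify the limit on an interval of horizons following $T_*$, with no symmetry or rank assumption. It solves a new constrained system in which individual agents are no longer negligible. Worst-case costs are of order $N^2$, and the gain of each agent jumps by an explicit function of its eigenvector centrality. Second, for walk-regular graphs, including vertex-transitive ones, we identify the limit for every horizon and show that worst-case costs are of order $N^2$ for all $T>T_*$. Third, for an explicit game on the complete graph, we show that adding one sufficiently heavy hub restores bounded costs, and approximately restores the graphon field equilibrium, at any given horizon in $(T_*,3T_*)$. Thus the graphon determines the limit just after a simple escape, but in general not later.
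\end{abstract}

\section{Introduction}

Competitive decisions in markets, social networks and large engineered systems involve too many agents for exact equilibria to be computed. One therefore solves a limit game. This is justified only to the extent that the equilibria of the finite games are understood.

Mean Field Game theory \cite{HMC,LL} provides the limit game for uniform couplings, and graphon games \cite{CH,ACL} provide it for dense non-uniform networks. Gao, Foguen Tchuendom and Caines \cite{GFC} introduced linear quadratic graphon field games (LQ-GFGs), with one agent at each node. They solve the limit game by one Riccati equation per eigenvalue and construct $\varepsilon$-Nash equilibria. They observe that these equations may escape in finite time, exclude this by assumption, and leave the convergence of the finite equilibria open.

Convergence of closed-loop equilibria is known under monotonicity or semi-monotonicity conditions \cite{CDLL,CJR,Red}, and in a weak form for bounded data with nondegenerate noise \cite{Lac}. It can fail in ergodic games with strategies that have memory \cite{CR}. The closest result to ours is due to Huang and Zhou \cite{HZ}. For linear quadratic mean field games they prove that the $N$-agent Riccati solutions stay bounded, in an appropriate norm, exactly when a limiting Riccati equation does not escape. They also show that the limit game may remain uniquely solvable after the escape. To our knowledge the limit of the finite equilibria in that regime has not been identified, even for the complete graph.

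Feedback equilibria on vertex-transitive graphs were computed spectrally by Lacker and Soret \cite{LS} and by Hu, Long and Zhou \cite{HLZ}. Our spectral reduction in Section~\ref{sec:wr} follows their idea. In their models agents track a normalized average of their neighbours, and no escape of the kind studied here occurs. We also use the classical factorization of Riccati solutions as $QY^{-1}$ \cite{AFIJ}, perturbation theory for isolated eigenvalues \cite{Kato}, and standard slow--fast and monotonicity arguments.

In the current work we continue the large population limit past the escape time $T_*$. The mechanism is as follows. One agent moves the critical eigendirection by an amount of order $1/N$. As the horizon approaches $T_*$, the closed loop amplifies this direction without bound. Once the amplification is of order $N$, single agents affect the whole field, take this into account, and stop the amplification from growing further.

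Theorem~\ref{thm:main} derives the resulting limit equations for arbitrary graphs with bounded weights, on an interval of horizons after $T_*$, assuming that the critical eigenvalue is simple. Theorem~\ref{thm:wr} treats every horizon and every multiplicity for walk-regular graphs. Theorem~\ref{thm:hub} shows by an example that the restriction to an interval in Theorem~\ref{thm:main} is necessary: later on, a single node can change the costs of all other agents from order $N^2$ to order one. All results concern the linear feedback equilibrium given by the coupled Riccati equations.

\subsection*{Notation}
The inner product and norm of $L^2[0,1]$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. Time is $t$, while $\tau$ and $s$ denote time to go, and a prime is a derivative in time to go. The inner product and norm of $L^2(\BR_+;\BR^2)$ are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. \emph{In a formula at time $\tau$, functions of $s$ are restricted to $[0,\tau]$ and extended by zero.} For such functions depending also on a label $\gamma\in[0,1]$, we put
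\[
\|\theta\|_\infty=\operatorname*{ess\,sup}_\gamma\|\theta(\gamma)\|,\qquad
\IP{\theta}{\chi}=\int_0^1\ip{\theta(\gamma)}{\chi(\gamma)}\,d\gamma .
\]
We write $a_N\asymp b_N$ if $a_N/b_N$ is eventually bounded above and away from zero.

\section{Graphons and Graphon Operators}

A graphon is a bounded symmetric measurable kernel on $[0,1]^2$, regarded as a compact operator on $L^2[0,1]$. We identify $\BR^N$ with the step functions on the uniform partition of $[0,1]$. A symmetric weight matrix $[a_{ij}]$ then defines a step graphon $\FA^N$, which acts on $\BR^N$ as $W=[a_{ij}/N]$.

\begin{assumption}\label{a:conv}
We have $a_{ii}=0$ and $|a_{ij}|\le c$ for a constant $c$, and $\|\FA^N-\FA\|_\op\to0$ for a graphon $\FA$.
\end{assumption}

For bounded weights this is equivalent to convergence in cut norm (see \cite{GFC}). The spectrum $\Sigma$ of $\FA$ contains $0$ and has no other accumulation point.

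Let $\Alg$ consist of the operators $X=D+R$, where $D$ is multiplication by a bounded function and $R$ has a bounded kernel. It is a Banach algebra under $\|X\|_\Alg=\|D\|_\infty+\|R\|_\infty$, and $\dg X=D$ defines a homomorphism. We also use the weaker norm $\|X\|_w=\|D\|_2+\|R\|_\op$. Expanding the products gives
\begin{equation}\label{eq:weak}
\|X\tilde X\|_w,\ \|\tilde XX\|_w\le\|X\|_w\|\tilde X\|_\Alg,\qquad
\|X\varphi\|_2\le\|X\|_w\|\varphi\|_\infty .
\end{equation}
The identity $(I+R)^{-1}=I-R+R(I+R)^{-1}R$ gives
\begin{equation}\label{eq:inv}
\|(I+R)^{-1}\|_\Alg\le1+\|R\|_\infty+\|R\|_\infty^2\|(I+R)^{-1}\|_\op .
\end{equation}
The elements whose two parts are step functions form a finite-dimensional subalgebra $\Alg_N$. It contains the inverses and Riesz projections of its elements. Each $X\in\Alg_N$ acts on $\BR^N$ as a matrix, and for $\gamma$ in the $i$th cell,
\begin{equation}\label{eq:diag}
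|X_{ii}-\dg X(\gamma)|\le\|X\|_\Alg/N .
\end{equation}

\section{Linear Quadratic Graphon Field Games on Long Horizons}

\subsection{Finite Population Problems}

As in \cite{GFC}, agent $i$ has dynamics and cost
\[
\dot x^i_t=\alpha x^i_t+\beta u^i_t+\eta(Wx_t)^i,\qquad
J^i=\frac12\int_0^T\Big[\big(x^i_t-(Wx_t)^i\big)^2+r(u^i_t)^2\Big]dt,
\]
where $\alpha,\eta\in\BR$, $\beta\ne0$ and $r>0$. Put $k=\beta^2/r$, $L=\alpha I+\eta W$ and $M=I-W$. Consider the coupled Riccati equations
\begin{equation}\label{eq:ric}
(P^i)'=P^i(L-kF)+(L-kF)^\top P^i+Me_ie_i^\top M+kF^\top e_ie_i^\top F,\qquad P^i_0=0,
\end{equation}
where $F$ is the matrix with rows $e_i^\top P^i$. If \eqref{eq:ric} has a solution on $[0,T]$, then $u_t=-(\beta/r)F_{T-t}x_t$ is a feedback Nash equilibrium with costs $J^i=\frac12x_0^\top P^i_Tx_0$ \cite[Theorem 6.16 and Corollary 6.5]{BO}. We call it \emph{the feedback equilibrium}, and we call $F_{ii}$ the \emph{self-gain} of agent $i$.

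Define $Y$ by $Y'=(kF-L)Y$ and $Y_0=I$. Let $Q=FY$, and let $\Psi=(MY,\sqrt k\,Q)$, a pair of matrices. Differentiating $Y^\top P^iY$ shows that
\begin{equation}\label{eq:gram}
x^\top Y_\tau^\top P^i_\tau Y_\tau\tilde x=\int_0^\tau(\Psi_sx)^i\cdot(\Psi_s\tilde x)^i\,ds .
\end{equation}
Hence the solution of \eqref{eq:ric} continues as long as $Y$, $Y^{-1}$ and $\int\|Q\|_\op^2$ remain bounded. Define the \emph{response} of agent $i$ by
\begin{equation}\label{eq:resp}
\theta^i_\tau(s)=(\Psi_sY_\tau^{-1})_{ii}\in\BR^2,\qquad 0\le s\le\tau .
\end{equation}
It records the agent's own tracking error and control after a unit displacement of its own state. Taking $x=Y_\tau^{-1}e_i$ in \eqref{eq:gram} yields
\begin{equation}\label{eq:lin}
Y'=kQ-LY,\quad Y_0=I,\qquad Q_\tau=\int_0^\tau\theta_\tau(s)\cdot\Psi_s\,ds,
\end{equation}
where the two components of $\theta$ act by multiplication. Moreover,
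\begin{equation}\label{eq:read}
x_t=Y_{T-t}Y_T^{-1}x_0,\qquad
J^i=\frac12\int_0^T|(\Psi_sY_T^{-1}x_0)^i|^2ds,\qquad
(F_\tau)_{ii}=\|\theta^i_\tau\|^2 .
\end{equation}
Given $\theta$, the system \eqref{eq:lin} is linear. Solving it with $\FA^N$ in place of $W$ gives elements $Y^N,Q^N,\Psi^N$ of $\Alg_N$ which act on $\BR^N$ as the matrices above.

Let $\bar J_N=N^{-1}\sum_iJ^i$ be the average cost. We write $\mathcal J_N(T)$ for its maximum over $\|x_0\|_2\le1$, and $\mathcal E_N(T)$ for its expectation under independent standard Gaussian initial states.

\subsection{The Limit Problem and Its Escape Time}

Put $m_\lambda=1-\lambda$ and $a_\lambda=\alpha+\eta\lambda$. Let $y^\circ_\tau(\lambda)$ and $q^\circ_\tau(\lambda)$ solve
\begin{equation}\label{eq:free}
y'=kq-a_\lambda y,\qquad q'=m_\lambda y+\alpha q
\end{equation}
with initial values $1$ and $0$. Put $\psi^\circ_\lambda=(m_\lambda y^\circ(\lambda),\sqrt k\,q^\circ(\lambda))$.

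In the limit game of \cite{GFC}, each agent solves a convex tracking problem against the field $\FA\Fx_t$. The maximum principle and the consistency condition give \eqref{eq:free}, with $\FA$ in place of $\lambda$, for the state and the costate. Thus, if $y^\circ_T$ has no zero on $\Sigma$, the limit game has the unique equilibrium
\begin{equation}\label{eq:gfe}
\Fx_t=y^\circ_{T-t}(\FA)\,y^\circ_T(\FA)^{-1}\Fx_0 .
\end{equation}
We call \eqref{eq:gfe} the \emph{graphon field equilibrium}. Only the finitely many eigenvalues $\lambda>1$ can produce zeros, so only a discrete set of horizons is excluded.

\begin{definition}
The escape time is $T_*=\inf\{\tau:\ y^\circ_\tau(\lambda)=0\text{ for some }\lambda\in\Sigma\}$.
\end{definition}

The ratio $f=q^\circ/y^\circ$ solves $f'=m_\lambda+(2\alpha+\eta\lambda)f-kf^2$. In the notation of \cite{GFC} it is $\pi-\lambda_\ell\Pi^\ell$, so Assumption 3 there says exactly that $T<T_*$. The equation for $f$ shows that $T_*<\infty$ if and only if some eigenvalue $\lambda>1$ satisfies $2\alpha+\eta\lambda>-2\sqrt{k(\lambda-1)}$.

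Differentiation gives
\begin{equation}\label{eq:wr}
\ip{\psi^\circ_0}{\psi^\circ_\lambda}=y^\circ_\tau(0)\,q^\circ_\tau(\lambda).
\end{equation}
Therefore $(Y,Q)=(y^\circ(\FA),q^\circ(\FA))$ solves \eqref{eq:lin}, with $\FA$ in place of $W$, for the response $\theta=\xi$, where
\begin{equation}\label{eq:xi}
\xi_\tau(s)=\dg\Psi_s/\dg Y_\tau .
\end{equation}
This is the response of a negligible agent. Its self-gain $\kappa^\circ_\tau=q^\circ_\tau(0)/y^\circ_\tau(0)$ is increasing in $\tau$ and does not depend on the network.

\subsection{The Limit Beyond the Escape Time}

\begin{assumption}\label{a:simple}
We have $T_*<\infty$, the function $y^\circ_{T_*}$ vanishes at only one point $\lambda_*\in\Sigma$, and $\lambda_*$ is a simple eigenvalue, with normalized eigenfunction $\Ff$.
\end{assumption}

If $\eta\ge0$, the largest eigenvalue escapes first. In that case Assumption~\ref{a:simple} holds for every connected nonnegative graphon with $T_*<\infty$, and $\Ff$ is the eigenvector centrality. Let $\psi_*$ be $\psi^\circ_{\lambda_*}$ restricted to $[0,T_*]$, and put
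\[
b=-q^\circ_{T_*}(\lambda_*)>0,\qquad
\varrho_*=\frac{b}{\|\psi_*\|^2\int_0^1\Ff^4},\qquad
\varpi(\gamma)=\frac{\Ff(\gamma)^2}{\int_0^1\Ff^4}.
\]

\begin{definition}[Constrained LQ-GFG Equations]
Consider \eqref{eq:lin} in $\Alg$, with $\FA$ in place of $W$. For $\tau\le T_*$ let $(Y,Q)=(y^\circ(\FA),q^\circ(\FA))$. For $\tau>T_*$ require that $0$ be an isolated, algebraically simple eigenvalue of $Y_\tau$, with
\[
Y_\tau\phi_\tau=0,\qquad Y_\tau^*v_\tau=0,\qquad\langle v_\tau,\phi_\tau\rangle=1,
\]
and that for a scalar $\varrho_\tau$,
\begin{equation}\label{eq:con}
\theta_\tau=\xi_\tau+\varrho_\tau\chi_\tau,\qquad
\chi_\tau(s,\gamma)=v_\tau(\gamma)\,(\Psi_s\phi_\tau)(\gamma),\qquad
\IP{\theta_\tau}{\chi_\tau}=0 .
\end{equation}
\end{definition}

The term $\varrho\chi$ is the effect of an agent on itself through the whole population. The multiplier $\varrho$ keeps the critical eigenvalue of $Y$ at zero, whereas in \eqref{eq:gfe} that eigenvalue changes sign.

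\begin{theorem}[Appendix \ref{app:main}]\label{thm:main}
Under Assumptions \ref{a:conv} and \ref{a:simple} there is $h>0$, depending only on $\alpha,\eta,k,c$ and $\FA$, with the following properties.
\begin{enumerate}
\item[(i)] The constrained equations have a unique solution on $[0,T_*+h]$ with $\sup_\tau\|\theta_\tau\|_\infty<\infty$. It has $\varrho_\tau>0$. As $\tau\downarrow T_*$, we have $\varrho_\tau\to\varrho_*$ and $\phi_\tau\otimes v_\tau\to\Ff\otimes\Ff$.
\item[(ii)] Let $T\in(T_*,T_*+h]$. The feedback equilibrium exists for large $N$. If the initial states converge to $\Fx_0$ in $L^2[0,1]$, then, in $L^2[0,1]$ and uniformly in $t$,
\[
\frac{x_t}{N}\to\varrho_T\langle v_T,\Fx_0\rangle\,Y_{T-t}\phi_T .
\]
With $\Gamma_T=\frac12\varrho_T^2\int_0^T\|\Psi_s\phi_T\|_2^2\,ds>0$, the costs satisfy
\[
\frac{\bar J_N}{N^2}\to\Gamma_T\langle v_T,\Fx_0\rangle^2,\qquad
\lim\frac{\mathcal J_N(T)}{N^2}=\lim\frac{\mathcal E_N(T)}{N}=\Gamma_T\|v_T\|_2^2 .
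\]
\item[(iii)] For $\tau\in[0,T_*+h]\setminus\{T_*\}$ the self-gains converge in $L^2[0,1]$ to $\kappa_\tau(\gamma)=\|\theta_\tau(\gamma)\|^2$. This equals $\kappa^\circ_\tau$ for $\tau<T_*$, and
\begin{equation}\label{eq:jump}
\lim_{\tau\downarrow T_*}\kappa_\tau(\gamma)=\kappa^\circ_{T_*}-\frac{b^2}{\|\psi_*\|^2}\,\varpi(\gamma)\big(2-\varpi(\gamma)\big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{eq:jump}, agents with $0<\varpi<2$ lower their gain and agents with $\varpi>2$ raise it. The self-gain thus depends on the position of the agent in the network, which never happens before $T_*$.
\end{remark}

\begin{remark}
For horizons slightly above $T_*$ the graphon field equilibrium exists, is unique and has finite cost, yet the costs $\mathcal E_N(T)$ of the finite games diverge. This does not contradict the $\varepsilon$-Nash theorems of \cite{GFC}, which concern decentralized strategies and assume $T<T_*$.
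\end{remark}

\section{Walk-Regular Graphs and Arbitrary Horizons}\label{sec:wr}

A weighted graph is \emph{walk-regular} if every power of $W$ has constant diagonal. Vertex-transitive graphs have this property. All agents then have the same response, and the constraint takes a spectral form.

For functions $y,q$ on $[0,T]\times\Sigma$ write $\psi_\lambda=(m_\lambda y(\lambda),\sqrt k\,q(\lambda))$. Consider the complementarity system
\begin{equation}\label{eq:comp}
\begin{gathered}
y'(\lambda)=kq(\lambda)-a_\lambda y(\lambda),\qquad y_0=1,\qquad q_\tau(\lambda)=\ip{\theta_\tau}{\psi_\lambda},\\
\theta_\tau=\frac{\psi_0}{y_\tau(0)}+\sum_{\nu\in\Sigma}\sigma_\tau(\nu)\psi_\nu,\qquad
y\ge0,\quad\sigma\ge0,\quad y\sigma=0 .
\end{gathered}
\end{equation}
A solution has $y$ continuous and Lipschitz in $\tau$, $y_\tau(0)>0$, and $q,\sigma$ bounded and measurable. The equations hold for almost every $\tau$. Since $y$ is positive near $\lambda=0$, the sum is finite.

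\begin{theorem}[Appendix \ref{app:wr}]\label{thm:wr}
Let the graphs be walk-regular and satisfy Assumption~\ref{a:conv}, and let $T>0$ be arbitrary.
\begin{enumerate}
\item[(i)] The system \eqref{eq:comp} has a unique solution. The feedback equilibrium exists for every $N$, and $Y^N_\tau\to y_\tau(\FA)$ in operator norm, uniformly on $[0,T]$. The common self-gain $\kappa^N$ converges in $L^1(0,T)$ to $\kappa=q(0)/y(0)$.
\item[(ii)] If $T>T_*$, then
\[
\limsup_{N\to\infty}\kappa^N_T<\kappa^\circ_T,\qquad\mathcal J_N(T)\asymp N^2,\qquad\mathcal E_N(T)\asymp N .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{r:impact}
The proof describes the solution explicitly. At any time $\tau$, let $\theta_{\tau+}$ be the element of least norm among
\[
\frac{\psi_0}{y_\tau(0)}+\sum_{y_\tau(\nu)=0}\sigma(\nu)\psi_\nu,\qquad\sigma\ge0 .
\]
Reset $q(\lambda)$ to $\ip{\theta_{\tau+}}{\psi_\lambda}$. The solution then follows \eqref{eq:free} on an interval to the right of $\tau$.
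\end{remark}

\section{Examples}

In this section $\alpha=\eta=0$, $\beta=r=1$ and $\FA\equiv2$. Then $y^\circ(0)=\cosh$, $y^\circ(2)=\cos$ and $T_*=\pi/2$. Writing $\bar x$ for the mean state, the graphon field equilibrium is
\begin{equation}\label{eq:ex}
x^i_t=\bar x_0\,\frac{\cos(T-t)}{\cos T}+(x^i_0-\bar x_0)\,\frac{\cosh(T-t)}{\cosh T}.
\end{equation}

\subsection{Example on Complete Graphs}

Let $W_{ij}=2/(N-1)$ for $i\ne j$. By Remark~\ref{r:impact}, at $T_*$ the self-gain drops from $\tanh(\pi/2)\approx0.92$ to $\kappa_+=\tanh(\pi/2)-2/\pi\approx0.28$. For all $\tau>T_*$ we have $y_\tau(2)=0$ and
\[
\sigma_\tau(2)=\frac{2/\pi}{\cosh(\tau-T_*)+\kappa_+\sinh(\tau-T_*)} .
\]
The constant vector is the only amplified direction. By Theorem~\ref{thm:wr}, if all initial states equal $1$, every agent has cost $\asymp N^2$ for every $T>\pi/2$.

\subsection{Example on Complete Graphs with One Hub}

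Now take agents $1,\dots,n$, called the crowd, and a hub $0$, with
\[
W_{ij}=\frac2{n-1}\quad(1\le i\ne j\le n),\qquad W_{0i}=W_{i0}=\frac{2w}{n}\quad(1\le i\le n).
\]
For each fixed $w$, Assumptions \ref{a:conv} and \ref{a:simple} hold with the same graphon $\FA\equiv2$. Let $\bar x$ be the mean of the crowd.

\begin{theorem}[Appendix \ref{app:hub}]\label{thm:hub}
Let $T\in(\pi/2,3\pi/2)$, and let all initial states lie in $[-1,1]$. If $w\to\infty$ and $w^2/n\to0$, then the feedback equilibrium eventually exists, and the trajectories of the crowd differ from \eqref{eq:ex} by $o(1)$ in $H^1(0,T)$, uniformly in the agent and the initial states. The cost of the hub is $O(w^2)$.

Consequently, for every $\varepsilon>0$ there is a fixed $w$ such that, for all large $n$, the crowd follows \eqref{eq:ex} within $\varepsilon$ and all costs are bounded independently of $n$.
\end{theorem}

For this fixed $w$, Theorem~\ref{thm:main} still gives costs of order $N^2$ on a short interval after $T_*$. By the horizon $T$ they have returned to order one, while on the complete graph they have not. Hence no extension of Theorem~\ref{thm:main} to all horizons can be stated in terms of the graphon alone.

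\section{Conclusions}

Beyond the escape time, the limit of the feedback equilibria is governed by a constraint that is absent from the graphon field equations. The following questions are not settled here:
(1) multiple critical eigenvalues on graphs that are not walk-regular;
(2) the data, beyond the graphon, which determine the limit at all horizons;
(3) the effect of a hub on a general graphon;
(4) vector-valued states and nonlinear models.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Throughout, $N$ is large and superscripts $N$ are dropped when no confusion can arise. Suppose that $\|\theta_\tau\|_\infty\le B$ up to some time not exceeding $T_*+1$. The Cauchy--Schwarz inequality at each label gives $\|Q_\tau\|_\Alg^2\le CB^2\int_0^\tau\|\Psi_s\|_\Alg^2ds$. By Gronwall's inequality, up to that time,
\begin{equation}\label{eq:apriori}
\|Y\|_\Alg+\|Y'\|_\Alg+\|\Psi\|_\Alg\le C_B .
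\end{equation}

\subsubsection*{1) Before the escape time}
Fix $T'<T_*$. The pair $(Y^\circ,Q^\circ)=(y^\circ(\FA^N),q^\circ(\FA^N))$ solves \eqref{eq:lin} with the response $\xi^\circ_\tau=\psi^\circ_0/y^\circ_\tau(0)$. The spectra of $\FA^N$ converge to $\Sigma$, so by \eqref{eq:inv} the inverses $(Y^\circ_\tau)^{-1}$ are bounded in $\Alg$ on $[0,T']$. Put
\[
e(\tau)^2=\sup_{s\le\tau}\|Y_s-Y^\circ_s\|_\Alg^2+\int_0^\tau\|Q_s-Q^\circ_s\|_\Alg^2\,ds .
\]
While $e$ is small, $Y^{-1}$ is bounded, and \eqref{eq:diag} and \eqref{eq:resp} give $\|\theta_\tau-\xi^\circ_\tau\|_\infty\le C(e+1/N)$. By \eqref{eq:lin}, the same bound holds for $\|Q_\tau-Q^\circ_\tau\|_\Alg$. Gronwall's inequality shows that the solution exists on $[0,T']$ and that there
\begin{equation}\label{eq:before}
\|Y-Y^\circ\|_\Alg+\|Q-Q^\circ\|_\Alg+\|\theta-\xi^\circ\|_\infty\le C_{T'}/N .
\end{equation}

\subsubsection*{2) The critical eigenvalue}
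Let $Y^N_*=y^\circ_{T_*}(\FA^N)$. By Assumption~\ref{a:simple}, it has one simple eigenvalue tending to $0$, and the rest of its spectrum lies in $[2c_0,\infty)$ for some $c_0>0$. The normalized eigenfunction $\Ff^N$ is an eigenfunction of $\FA^N$ with eigenvalue tending to $\lambda_*>1$. Hence $\|\Ff^N\|_\infty\le c$, and $\Ff^N\to\Ff$ in $L^2$ for a suitable choice of signs.

By \eqref{eq:inv}, the resolvent of $Y^N_*$ is bounded in $\Alg$ on the circle $|z|=c_0$. The same then holds for all $Y$ in an $\Alg$-ball $\mathcal B^N$ about $Y^N_*$ whose radius is small and independent of $N$. We include the limit graphon as $N=\infty$. For $Y\in\mathcal B^N$ define
\[
\Pi=\frac1{2\pi i}\oint(z-Y)^{-1}dz,\qquad Z=\frac1{2\pi i}\oint(Y-z)^{-1}\frac{dz}z .
\]
Then $\Pi$ has rank one, $Y\Pi=\omega\Pi$ for a real number $\omega$, and $YZ=I-\Pi$. In particular $\dg Z=1/\dg Y$. We can write $\Pi=\phi\otimes v$ with
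\[
\phi=\Pi\Ff^N,\qquad v=\Pi^*\Ff^N/\langle\Ff^N,\Pi\Ff^N\rangle .
\]
By the resolvent identity, $\phi,v\in L^\infty$ are uniformly bounded and uniformly Lipschitz functions of $Y\in\mathcal B^N$. By the same identity and \eqref{eq:weak}, for $Y\in\mathcal B^N$ and $\tilde Y\in\mathcal B^\infty$,
\begin{equation}\label{eq:eig}
\|\phi-\tilde\phi\|_2+\|v-\tilde v\|_2\le C\|Y-\tilde Y\|_w+o(1).
\end{equation}
Define $\xi$ and $\chi$ by \eqref{eq:xi} and \eqref{eq:con} with these $\phi,v$, and put $\bar\varrho=-\IP\xi\chi/\IP\chi\chi$. Along any solution of \eqref{eq:lin} in $\mathcal B^N$,
\begin{equation}\label{eq:omega}
\omega'=\langle v,Y'\phi\rangle=k\IP\theta\chi-\omega\langle v,L\phi\rangle .
\end{equation}

In the finite game the matrix $Y$ is invertible, so $\omega\ne0$ and $Y^{-1}=Z+\Pi/\omega$. The matrix of $\Pi$ has entries $\phi_iv_j/N$. Thus, when \eqref{eq:apriori} holds, \eqref{eq:diag} and \eqref{eq:resp} give
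\begin{equation}\label{eq:split}
\theta=\xi+\varrho\chi+O(1/N),\qquad\varrho=\frac1{N\omega}.
\end{equation}
Substituting in \eqref{eq:omega},
\begin{equation}\label{eq:fast}
\omega'=k\IP\chi\chi\,(\varrho-\bar\varrho)+O(|\omega|+1/N).
\end{equation}

\subsubsection*{3) A bound across the escape time}
Fix $B=1+(\kappa^\circ_{T_*})^{1/2}+2c^2\varrho_*\|\psi_*\|$. Constants $C$ may depend on $B$ but not on $h$. By \eqref{eq:before}, $\|\theta\|_\infty<B$ on $[0,T_*-h]$.

Consider the times in $[T_*-h,T_*+h]$ up to which the solution exists and $\|\theta\|_\infty\le B$. Using \eqref{eq:before} on $[0,T_*-h]$ and \eqref{eq:apriori} afterwards, we obtain at these times
\begin{equation}\label{eq:close}
\|Y_\tau-Y^N_*\|_\Alg+\|\xi_\tau-\xi^\circ_{T_*}\|_\infty+\|\chi_\tau-(\Ff^N)^2\psi_*\|_\infty\le C\sqrt h+o(1).
\end{equation}
For small $h$, the first estimate keeps $Y$ well inside $\mathcal B^N$. By \eqref{eq:wr}, $\ip{\xi^\circ_{T_*}}{\psi_*}=-b$. Hence $\IP\chi\chi$ is bounded away from zero and $\bar\varrho=\varrho_*+O(\sqrt h)+o(1)$.

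At time $T_*-h$ we have $\omega\to y^\circ_{T_*-h}(\lambda_*)>0$, so $\varrho\to0$. If $\varrho=2\varrho_*$, then $\omega=O(1/N)$, and \eqref{eq:fast} gives $\omega'>0$. Therefore $0<\varrho\le2\varrho_*$ throughout. By \eqref{eq:split} and \eqref{eq:close}, $\|\theta\|_\infty\le B-1/2$ when $h$ is small. Also $Y^{-1}=O(N)$. So the solution exists, and all these estimates hold, up to $T_*+h$.

\subsubsection*{4) Identification of the multiplier}
By \eqref{eq:before}, $\varrho_\tau\to0$ for $\tau<T_*$. Letting $T'\uparrow T_*$ and using \eqref{eq:apriori} gives $\omega_{T_*}\to0$. For small $h$, \eqref{eq:fast} gives $\omega'<0$ whenever $\varrho\le\varrho_*/2$. Hence $\omega\to0$ uniformly on $[T_*,T_*+h]$.

Fix $\tau>T_*$ and a small $\varepsilon>0$. By \eqref{eq:apriori}, $\bar\varrho$ is $\frac12$-H\"older, uniformly in $N$. So it is within $\varepsilon$ of $\bar\varrho_\tau$ on an interval $[\tau_1,\tau]\subset(T_*,\tau]$ that does not depend on $N$. On this interval, whenever $|\varrho-\bar\varrho_\tau|\ge2\varepsilon$, equation \eqref{eq:fast} drives $\omega$ towards $1/(N\bar\varrho_\tau)$ at speed at least $\varepsilon/C$. The distance to be covered is $o(1)$. Hence $|\varrho_\tau-\bar\varrho_\tau|\le2\varepsilon$ for large $N$. We have shown that on $[T_*-h,T_*+h]$,
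\begin{equation}\label{eq:almost}
\theta^N_\tau=\xi^N_\tau+\mathbf 1_{\{\tau>T_*\}}\bar\varrho^N_\tau\chi^N_\tau+R^N_\tau,
\end{equation}
where $\|R^N_\tau\|_\infty$ is bounded and tends to zero for each $\tau\ne T_*$.

\subsubsection*{5) The limit equations}
Take $Q$ in a large closed ball of $C([T_*,T_*+h];\Alg)$, and extend it by $q^\circ(\FA)$ to $[0,T_*)$. Compute $Y$ from the first equation of \eqref{eq:lin}, then $\theta=\xi+\bar\varrho\chi$, and then a new $Q$ from the last equation. For small $h$, the estimate \eqref{eq:close} holds and $\|\theta\|_\infty\le B$. The input enters only through integrals over an interval of length at most $h$. Hence this map preserves the ball and has Lipschitz constant $O(\sqrt h)$, so it has a unique fixed point.

At the fixed point $\IP\theta\chi=0$. Since $\omega_{T_*}=0$, \eqref{eq:omega} gives $\omega\equiv0$, and we have a solution of the constrained equations. Conversely, any solution with bounded response has $Y$ Lipschitz, and satisfies $\theta=\xi+\bar\varrho\chi$ while $Y\in\mathcal B^\infty$. The same contraction estimate, applied after the last time of agreement, shows that it equals the fixed point. Letting $h\to0$ in \eqref{eq:close} gives the rest of (i) and
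\[
\theta_\tau\to\xi^\circ_{T_*}+\varrho_*\Ff^2\psi_*\qquad(\tau\downarrow T_*).
\]
Taking squared norms at each label gives \eqref{eq:jump}.

\subsubsection*{6) Convergence}
Quantities without superscript now refer to the limit. Put
\[
\Delta(\tau)=\sup_{s\le\tau}\|Y^N_s-Y_s\|_w^2+\int_0^\tau\|\Psi^N_s-\Psi_s\|_w^2\,ds .
\]
Since $\|\FA^N-\FA\|_w\to0$, \eqref{eq:weak} and \eqref{eq:before} give $\Delta(T_*-h)\to0$. The functions $\xi,\chi,\theta$ are bounded in $(s,\gamma)$. Hence \eqref{eq:weak}, \eqref{eq:eig}, \eqref{eq:almost} and \eqref{eq:lin} give
\[
\IP{\theta^N_\tau-\theta_\tau}{\theta^N_\tau-\theta_\tau}+\|Q^N_\tau-Q_\tau\|_w^2\le C\Delta(\tau)+C\|R^N_\tau\|_\infty^2+o(1).
\]
By Gronwall's inequality and dominated convergence, $\Delta(T_*+h)\to0$. The convergence of $\theta^N_\tau$ and \eqref{eq:read} now prove (iii).

For $T>T_*$ we also obtain $\varrho^N_T\to\varrho_T$, and $\phi^N_T\to\phi_T$, $v^N_T\to v_T$ in $L^2$. Finally,
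\[
(Y^N_T)^{-1}x_0=N\varrho^N_T\langle v^N_T,x_0\rangle\phi^N_T+Z^N_Tx_0,
\]
with $Z^N_T$ bounded. Substitution in \eqref{eq:read} gives (ii). For the Gaussian initial states we use $\mathbb E\langle v^N_T,x_0\rangle^2=\|v^N_T\|_2^2/N$ and $\mathbb E\|x_0\|_2^2=1$. \qed

\section{Proof of Theorem \ref{thm:wr}}\label{app:wr}

Constants depend only on $\alpha,\eta,k,c,T$ and $\FA$.

\subsubsection*{1) Spectral reduction}
Let $E_\lambda$ be the spectral projections of $W$ and $\mu_N$ its empirical eigenvalue distribution. Walk-regularity means that $(E_\lambda)_{ii}=\mu_N(\{\lambda\})$. The measure $\mu_N$ is carried by $[-c,c]$, has mean zero, and has second moment at most $c^2/N$.

The tuples $P^i=\sum_{\lambda,\nu}p(\lambda,\nu)E_\lambda e_ie_i^\top E_\nu$ with $p$ symmetric form a linear space. On this space $F=f(W)$, with $f(\nu)=\int p(\lambda,\nu)\mu_N(d\lambda)$. So the vector field of \eqref{eq:ric} is tangent to it, and the solution stays in it. Thus $Y=y(W)$ and $Q=q(W)$, with $y>0$ on the spectrum. All agents have the response
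\[
\theta_\tau=\int\psi_\lambda\,\rho_\tau(d\lambda),\qquad\rho_\tau=\mu_N/y_\tau .
\]
The self-gain is $\kappa=\int f\,d\mu_N=\|\theta\|^2$. With moments taken under $\mu_N$, the $(i,i)$ entry of \eqref{eq:ric} gives
\begin{align}
\kappa'&=1+2\alpha\kappa-k\kappa^2+2\eta\operatorname{Cov}(\lambda,f)-2k\operatorname{Var}(f)\notag\\
&\le1+2\alpha\kappa-k\kappa^2+\frac{\eta^2c^2}{2kN}.\label{eq:kappa}
\end{align}
Hence $\|\theta_\tau\|\le C$.

Extend $y,q$ to all complex $\lambda$ by the linear equations in the first line of \eqref{eq:comp}. By Gronwall's inequality they are entire in $\lambda$ and bounded on compact sets, uniformly in $N$. So they are also uniformly Lipschitz in $\lambda$ on compact sets. Note that $Y^N=y^N(\FA^N)$, $q(1)=0$ and $y_\tau(1)=e^{-a_1\tau}$.

\subsubsection*{2) The mass of $\rho_\tau$ is bounded}
For small $\tau$ we have $y_\tau=1+O(\tau)$ on $[-c,c]$. So the mass is at most $2$, the first component of $\theta_\tau(s)$ is $1+O(\tau)$, and the second is bounded. The equation for $q$ then gives $q_\tau(\lambda)=m_\lambda(\tau+O(\tau^2))$. Consequently
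\[
\big(e^{a_1s}y_s(\lambda)\big)'=m_\lambda e^{a_1s}\big(\eta y_s(\lambda)+ks+O(s^2)\big).
\]
For some fixed $s_0>0$, the last factor has constant sign and modulus at least $s/C$ on $(0,s_0]\times[-c,c]$. This is true both for $\eta\ne0$ and for $\eta=0$. With the appropriate sign in $\varphi(s)=\pm e^{a_1s}\operatorname{sign}(s-s_0/2)$, we get
\[
\int_0^{s_0}\varphi(s)\,m_\lambda y_s(\lambda)\,ds\ge m_\lambda^2/C .
\]
For $\tau\ge s_0$, integration against $\rho_\tau$ gives $\int m_\lambda^2\,d\rho_\tau\le C\|\theta_\tau\|\le C$. In a fixed neighbourhood of $\lambda=1$, $y_\tau$ is bounded below. Therefore
\begin{equation}\label{eq:mass}
\int\frac{d\mu_N}{y_\tau}\le C,\qquad\text{and hence}\qquad y_\tau\ge\frac1{CN}\ \text{ on the spectrum of }W .
\end{equation}
In particular the solution of \eqref{eq:ric} exists on $[0,T]$.

\subsubsection*{3) Limit points solve the complementarity system}
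Put $K^N_\tau(\lambda,\nu)=\ip{\psi^N_\lambda}{\psi^N_\nu}$. Along a subsequence, $y^N\to y$ and $K^N\to K$ uniformly, and $K_\tau$ is a positive semidefinite kernel. Jensen's inequality and \eqref{eq:mass} give $y_\tau(0)\ge1/C$. So $y$ is bounded below on some $[-\lambda_0,\lambda_0]$ with $\pm\lambda_0\notin\Sigma$.

Let $\Sigma'$ be the finite set $\Sigma\setminus[-\lambda_0,\lambda_0]$. The eigenvalues of $W$ outside this interval are bounded in number and converge to the points of $\Sigma'$. We call them outliers. Let $\sigma^N_\tau(\nu)$ be the $\rho^N_\tau$-mass of those converging to $\nu$. Uniformly in $\tau$ and $\lambda$,
\begin{equation}\label{eq:thetaN}
\begin{aligned}
\theta^N_\tau&=\frac{\psi^N_0}{y_\tau(0)}+\sum_{\nu\in\Sigma'}\sigma^N_\tau(\nu)\psi^N_\nu+o(1),\\
q^N_\tau(\lambda)&=\frac{K_\tau(\lambda,0)}{y_\tau(0)}+\sum_{\nu\in\Sigma'}K_\tau(\lambda,\nu)\sigma^N_\tau(\nu)+o(1).
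\end{aligned}
\end{equation}
Along a further subsequence, $\sigma^N\to\sigma$ and $q^N\to q$ weakly-$*$ in time. The equation for $y'$ and the conditions $y\ge0$, $\sigma\ge0$, $y\sigma=0$ pass to the limit. Since $y'=0$ almost everywhere on $\{y=0\}$, we also have $q\sigma=0$ almost everywhere.

It remains to identify $K$, for which we need strong convergence of $q^N$. For each outlier $\lambda$, by \eqref{eq:mass},
\[
\int_0^T\frac{k\,q^N(\lambda)}{Ny^N(\lambda)}\,d\tau=\frac{\log y^N_T(\lambda)+a_\lambda T}{N}\to0 .
\]
Hence $\int\sum_\nu q^N\sigma^N\to0=\int\sum_\nu q\sigma$. Let $G$ be the restriction of $K$ to $\Sigma'\times\Sigma'$. By \eqref{eq:thetaN}, $\int(\sigma^N)^\top G\sigma^N\to\int\sigma^\top G\sigma$. Together with weak convergence this gives
\[
\int_0^T(\sigma^N-\sigma)^\top G(\sigma^N-\sigma)\,d\tau\to0 .
\]
The Cauchy--Schwarz inequality for $K$ now shows that $q^N(\lambda)\to q(\lambda)$ in $L^2(0,T)$. Thus $K(\lambda,\nu)=\ip{\psi_\lambda}{\psi_\nu}$, and \eqref{eq:comp} holds. It also follows that $\kappa^N\to\|\theta\|^2$ in $L^1$. Since $q\sigma=0$, we have $\|\theta\|^2=q(0)/y(0)$.

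\subsubsection*{4) Uniqueness}
We show that any solution of \eqref{eq:comp} is determined just after a time $\tau_0$ by its past. We first record a consequence of the equations. If on some interval
\begin{equation}\label{eq:const}
y(0)q(\lambda)=\ip{\psi_0}{\psi_\lambda}+\text{const}(\lambda)\qquad\text{for all }\lambda\in\Sigma,
\end{equation}
then differentiation shows that \eqref{eq:free} holds there. In particular it holds near $\tau=0$, where $\sigma=0$.

Let $\mathcal I=\{\lambda\in\Sigma:y_{\tau_0}(\lambda)=0\}$. This set is finite and contains neither $0$ nor $1$. Just after $\tau_0$, $\sigma$ is carried by $\mathcal I$. If $\mathcal I$ is empty, \eqref{eq:const} holds and we are done.

Otherwise, the functions $\psi_\lambda$, $\lambda\in\mathcal I$, are linearly independent on $[0,\tau_0]$. Indeed, suppose that $\sum c_\lambda\psi_\lambda=0$, and put $S_j=\sum c_\lambda m_\lambda^jy(\lambda)$ and $R_j=\sum c_\lambda m_\lambda^jq(\lambda)$. Near $\tau=0$ we have $S_1=0$, $R_j(0)=0$ and
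\[
S_j'=kR_j-a_1S_j+\eta S_{j+1},\qquad R_j'=S_{j+1}+\alpha R_j .
\]
If $S_j=0$, then $kR_j+\eta(R_j'-\alpha R_j)=0$, so $R_j=0$ and $S_{j+1}=0$. Thus $\sum c_\lambda m_\lambda^j=0$ for all $j\ge1$. The $m_\lambda$ are distinct and nonzero, so all $c_\lambda$ vanish.

Put $z=y(0)\sigma\in\BR_+^{\mathcal I}$. Then $y(0)q_{\mathcal I}=g+Gz$, where $g_\lambda=\ip{\psi_0}{\psi_\lambda}$ and $G$ is now the positive definite Gram matrix on $\mathcal I$. Both are Lipschitz in time. Let $z^*$ minimize $\frac12z^\top G_{\tau_0}z+g_{\tau_0}^\top z$ over $z\ge0$. Put $H=g+Gz^*$ and $H^*=H_{\tau_0}$. Then $H^*\ge0$ and $H^*\cdot z^*=0$. We claim that $z=z^*$ just after $\tau_0$.

Use the clock $\vartheta=\int_{\tau_0}^\tau k/y(0)$, and put $U=y_{\mathcal I}-\vartheta H^*$. Then
\[
\frac{dU}{d\vartheta}=G_{\tau_0}(z-z^*)+O(\vartheta),\qquad
U\cdot(z-z^*)=-y_{\mathcal I}\cdot z^*-\vartheta H^*\cdot z\le0 .
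\]
Differentiating $U^\top G_{\tau_0}^{-1}U$ gives $U=O(\vartheta^2)$. So $y(\lambda)$ becomes positive at once if $H^*_\lambda>0$. On a short interval $(\tau_0,\tau_0+h)$, both $z$ and $z^*$ are therefore carried by $\mathcal I_0=\{H^*=0\}$.

Restrict all vectors to $\mathcal I_0$, and take $L^2$ norms on this interval. Both $H$ and $y$ vanish at $\tau_0$, and $|H'|\le C(|y|+|q|)$. Hence $\|H\|_{L^2}\le Ch\|q\|_{L^2}$. Since $y(0)q=H+G(z-z^*)$ and $q\cdot z=0$ almost everywhere,
\[
(z-z^*)^\top G(z-z^*)=-y(0)\,q\cdot z^*-H\cdot(z-z^*).
\]
Multiply by $e^{-\Lambda\tau}/y(0)$, with $\Lambda\ge\max|a_\lambda|$, and integrate. Integration by parts gives $\int e^{-\Lambda\tau}q(\lambda)\,d\tau\ge0$, because $kq=y'+a_\lambda y$, $y\ge0$ and $y_{\tau_0}(\lambda)=0$. Therefore $\|z-z^*\|_{L^2}\le C\|H\|_{L^2}$, and so $\|q\|_{L^2}\le Ch\|q\|_{L^2}$.

For small $h$ it follows that $q=y=0$ on $\mathcal I_0$ and $z=z^*$. Hence \eqref{eq:const} holds, with constants determined by the past. This proves uniqueness and Remark~\ref{r:impact}. The whole sequence therefore converges. The $y^N$ are uniformly bounded entire functions, so $y^N(\FA^N)-y^N(\FA)\to0$ in operator norm, which completes (i).

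\subsubsection*{5) The divergence persists for all $T>T_*$}
Let $\xi=\psi_0/y(0)$ and $p=\|\xi\|^2$. Since $\ip\theta\xi=\kappa=\|\theta\|^2$, we have $p-\kappa=\|\theta-\xi\|^2$. Differentiation gives
\[
p'=1+k\kappa^2+2(\alpha-k\kappa)p=1+2\alpha p-kp^2+k(p-\kappa)^2 .
\]
By comparison $p\ge\kappa^\circ$, while \eqref{eq:kappa} gives $\kappa\le\kappa^\circ$.

Suppose that $\kappa=\kappa^\circ$ almost everywhere on $[0,T]$. Then $p$ and $\kappa^\circ$ solve the same linear equation, so $p=\kappa$ and $\theta=\xi$. By \eqref{eq:const}, $y=y^\circ$. This is impossible, because $y^\circ$ changes sign at $T_*$ at some point of $\Sigma$.

So $\kappa\le\kappa^\circ-\varepsilon$ on a set of positive measure, for some $\varepsilon>0$. For large $N$ there is then a time at which $\kappa^N\le\kappa^\circ-\varepsilon/2$. The inequality \eqref{eq:kappa} propagates a gap to time $T$, and $\limsup\kappa^N_T<\kappa^\circ_T$.

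If $\sigma^N_T\to0$ along a subsequence, \eqref{eq:thetaN} would give $\kappa^N_T\to p_T\ge\kappa^\circ_T$. Hence for every large $N$ some outlier has $y^N_T(\lambda)\le C/N$. Such a $\lambda$ stays away from $1$, so $K^N_T(\lambda,\lambda)\ge1/C$. By \eqref{eq:read},
\[
\mathcal J_N(T)=\max_{\lambda\in\operatorname{spec}W}\frac{K^N_T(\lambda,\lambda)}{2y^N_T(\lambda)^2},\qquad
\mathcal E_N(T)=\int\frac{K^N_T(\lambda,\lambda)}{2y^N_T(\lambda)^2}\,\mu_N(d\lambda).
\]
This gives the lower bounds in (ii), and \eqref{eq:mass} gives the upper bounds. \qed

\section{Proof of Theorem \ref{thm:hub}}\label{app:hub}

Symbols introduced here are local to this appendix. Put $\epsilon=1/n$ and $\delta=w^2/n$. All limits are taken as $\delta\to0$ and $\epsilon/\delta\to0$. The second paragraph of the theorem follows from the first, since the first holds along every such sequence.

\subsubsection*{1) Reduction to five unknowns}
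Here $Q=Y'$. By symmetry, $Y$ acts as a scalar $g$ on the vectors which vanish at the hub and have zero mean. It also preserves the plane of vectors $(x^0;\bar x)$ that are constant on the crowd. Write
\[
Y(1;0)=(d;-\epsilon wv),\qquad Y(w;1)=(w\zeta;y),\qquad D=dy+\delta v\zeta .
\]
Then $\det Y=g^{n-1}D$, with $g,D>0$. The corresponding components of $\Psi$ are
\begin{gather*}
\psi_d=(d+2\delta v,\,d'),\qquad\psi_\zeta=(\zeta-2y,\,\zeta'),\\
\psi_v=(2d-v,\,v'),\qquad\psi_y=(-y-2\delta\zeta,\,y'),\qquad\psi_g=\big(\tfrac{n+1}{n-1}g,\,g'\big).
\end{gather*}
By \eqref{eq:resp}, the responses of the hub and of a member of the crowd are
\begin{equation}\label{eq:hubresp}
\theta^0=\frac{y\psi_d+\delta v\psi_\zeta}{D},\qquad
\theta^1=(1-\epsilon)\frac{\psi_g}g+E,\qquad
E=\frac\epsilon D\big(d\psi_y+\delta\zeta\psi_v\big),
\end{equation}
with scalar coefficients evaluated at the current time. The system \eqref{eq:lin} becomes
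\begin{equation}\label{eq:five}
f'=\ip{\theta^0}{\psi_f}\quad(f=d,\zeta),\qquad f'=\ip{\theta^1}{\psi_f}\quad(f=v,y,g).
\end{equation}
This is an ordinary differential equation for the five unknowns and the inner products of the $\psi_f$. For $\epsilon=\delta=0$ its solution is
\[
d=g=\cosh,\qquad y=\zeta=\cos,\qquad v=\cosh-\cos .
\]
Put $c_*=\cosh(\pi/2)\approx2.51$. Recall that $\psi_*=(-\cos,-\sin)$ on $[0,T_*]$.

\subsubsection*{2) Approach to the escape time}
The solution converges to the one above on $[0,T']$ for every $T'<T_*$. As long as $y\ge\delta$, $d,g\ge1/2$ and $v\zeta\ge-1/4$, we have $D\ge y/4$. Then $y/D$ and $\delta/D$ are at most $4$, and $\epsilon/D\le4\epsilon/\delta\to0$. So in a fixed neighbourhood of $T_*$, until $y=\delta$, all variables move at bounded speed, the other conditions persist, and $y'$ is close to $-1$.

Hence the first time $\tau_0$ at which $y=\delta$ exists, and $\tau_0\to T_*$. At $\tau_0$ the unknowns and the $\psi_f$ converge to their unperturbed values at $T_*$. On $[0,\tau_0]$, $\|E\|\to0$ uniformly.

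\subsubsection*{3) Orthogonal coordinates}
Define
\begin{gather*}
\Lambda=\|\psi_\zeta\|^2,\qquad\ell=-\ip{\psi_d}{\psi_\zeta}/\Lambda,\qquad\psi_\perp=\psi_d+\ell\psi_\zeta,\qquad S=\|\psi_\perp\|^2,\\
p=d+\ell\zeta,\qquad\nu=\delta v-\ell y,\qquad\psi_\nu=\delta\psi_v-\ell\psi_y,\qquad a=\nu/D .
\end{gather*}
Then $\ip{\psi_\perp}{\psi_\zeta}=0$, and
\[
D=py+\zeta\nu,\qquad\theta^0=\frac yD\psi_\perp+a\psi_\zeta,\qquad E=\frac\epsilon D(p\psi_y+\zeta\psi_\nu).
\]
At the endpoint $s=\tau$, $\psi_\perp$ equals $(p+2\nu,\,Sy/D)$. Differentiating the definitions and the orthogonality relation gives
\begin{equation}\label{eq:orth}
\begin{aligned}
\zeta'&=\Lambda a,&\Lambda'&=(\zeta-2y)^2+\Lambda^2a^2,\\
p'&=Sy/D+\ell'\zeta,&S'&=(p+2\nu)^2+S^2(y/D)^2,\\
\nu'&=\ip{\theta^1}{\psi_\nu}-\ell'y,\qquad&\ell'&=-(p+2\nu)(\zeta-2y)/\Lambda-Sa\,y/D .
\end{aligned}
\end{equation}
At $\tau_0$ we have $\zeta\to0$, $\Lambda\to\pi/2$, $p\to c_*$, $\ell\to\ell_*=2c_*/\pi$ and $\psi_\nu\to-\ell_*\psi_*$. Also $S$ converges, and $\nu/\delta\to c_*-\ell_*>1/2$.

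\subsubsection*{4) Passage through the escape time}
Let $h$ be small and fixed. Consider the largest interval starting at $\tau_0$, of length at most $h$, on which the solution exists and
\begin{itemize}
\item[(a)] $S,\ell,p$ and $\psi_\nu$ are within $1/10$ of their values at $\tau_0$;
\item[(b)] $\int_{\tau_0}^\tau\|E\|^2\le h$;
\item[(c)] $\delta/2\le\nu\le1$.
\end{itemize}
We improve each of these bounds. Constants $C$ are independent of $h,\epsilon,\delta$, and unmarked integrals are over this interval.

\emph{Preliminary estimates.} By (c), $\zeta$ is increasing. Since $(\zeta-\zeta(\tau_0))^2\le h\Lambda$, we have $(1+\zeta)^2\le C\Lambda$. By (b) and the equation for $g$, the function $\psi_g/g$ moves by $O(\sqrt h)$, and $\int\|\theta^1\|^2\le Ch$. The equations for $v$ and $y$ are linear, with forcing bounded by $C(1+\zeta)$ because $d=p-\ell\zeta$. Gronwall's inequality gives
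\[
|v|+|y|+\|\psi_v\|+\|\psi_y\|\le C(1+\zeta),\qquad|v-v(\tau_0)|\le Ch(1+\zeta).
\]
Since $\ell y=\delta v-\nu$ and $\delta\le2\nu$, it follows that $|y|\le C\nu(1+h\zeta)$. Now use $D=py+\zeta\nu$. There is a constant $R$ such that, for small $h$,
\begin{equation}\label{eq:R}
\tfrac45\le\zeta a\le\tfrac43\qquad\text{whenever }\zeta\ge R .
\end{equation}
Consequently, at all times,
\begin{equation}\label{eq:abounds}
\frac1C\le(1+\zeta)a\le C(1+a),\qquad\frac{|y|}D\le C(1+a),\qquad\|E\|\le C\frac\epsilon\delta(1+a).
\end{equation}

\emph{Condition (b).} By \eqref{eq:orth}, $(1/\Lambda)'\le-a^2$. So the integral of $a^2$ after any time $\tau$ is at most $1/\Lambda(\tau)$. By \eqref{eq:abounds}, $\int\|E\|^2\to0$.

\emph{Condition (a).} We first show that
\begin{equation}\label{eq:small}
\int(y/D)^2\le C\sqrt h .
\end{equation}
While $\zeta\le h^{1/4}$, this follows from $py/D=1-\zeta a$ and $\int a^2\le C$. If $\zeta$ reaches $h^{1/4}$, then at that time $\Lambda\ge h^{-1/2}/2$. The remaining integral of $a^2$ is then at most $2\sqrt h$, and \eqref{eq:abounds} completes the proof of \eqref{eq:small}.

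By \eqref{eq:orth} and \eqref{eq:abounds},
\[
\int(1+\zeta)|\ell'|\le C\int\Big(1+(1+a)\frac{|y|}D\Big)\le Ch^{1/4}.
\]
Hence $\ell,p,S$ move by $O(h^{1/4})$. The function $\psi_\nu$ changes in two ways. Its existing values change at the rate $-\ell'\psi_y$, which contributes at most $\int|\ell'|\,\|\psi_y\|\le Ch^{1/4}$. New values $(2\delta p-\nu,\ip{\theta^1}{\psi_\nu})$ are appended at the endpoint, which contributes $O(\sqrt h)$. So $\psi_\nu$ also moves by $O(h^{1/4})$.

\emph{Condition (c).} Since $|y(\zeta-2y)|\le C\nu(1+\zeta)^2\le C\nu\Lambda$, \eqref{eq:orth} gives
\[
\nu'=\ip{\theta^1}{\psi_\nu}+S\nu(y/D)^2+O(\nu).
\]
By \eqref{eq:wr} and the estimates above,
\[
\ip{\theta^1}{\psi_\nu}=\ell_*+O(h^{1/4}+\|E\|)+o(1).
\]
Gronwall's inequality gives $\nu\le C(\delta+h)$, and then
\begin{equation}\label{eq:nu}
\nu'\ge\ell_*/2-C\|E\| .
\end{equation}
Suppose that $\nu=\delta/2$ at some time. If $\zeta\ge R$, then $a\le C$ by \eqref{eq:R}. If $\zeta\le R$, then $v\ge2$ for small $h$, so $\ell y\ge3\delta/2$. Since $\zeta\ge-o(1)$, this gives $D\ge\delta/C$, and again $a\le C$. In both cases $\|E\|=o(1)$, so $\nu'>0$. Thus $\nu$ cannot reach $\delta/2$.

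\emph{Existence.} Fix $n$ and $w$. We have $(\log\det Y)'=\operatorname{tr}F\ge0$ by \eqref{eq:read}, so $D\ge g^{1-n}$, and $a$ is bounded. Since $(\log\Lambda)'\le C+a\zeta'$, \eqref{eq:R} gives $\Lambda\le C_{n,w}(1+\zeta)^{4/3}$ and $\zeta'\le C_{n,w}(1+\zeta)^{1/3}$. Hence the solution cannot blow up.

It follows that all the estimates above hold on $[\tau_0,\tau_0+h]$.

\subsubsection*{5) After the passage}
Fix $\tau\in(T_*,T_*+h)$. By \eqref{eq:nu}, $\liminf\nu(\tau)>0$. Since
\[
0<D=(p/\ell)\,\delta v+\nu\,(\zeta-p/\ell)
\]
and $|v|\le C(1+\zeta)$, we get $\liminf\zeta(\tau)\ge1/C$. Thus $\liminf\Lambda(\tau)\ge1/(C(\tau-T_*))$. As $\Lambda$ is increasing and $\tau$ may be taken arbitrarily close to $T_*$, we have $\Lambda(\tau)\to\infty$ for every such $\tau$. Then $\zeta'\ge\Lambda/(C(1+\zeta))$ shows that $\zeta(\tau)\to\infty$ as well.

When $\zeta\ge R$ we have $\zeta^2\le2h\Lambda$, and by \eqref{eq:R},
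\[
(\zeta^2/\Lambda)'=2\zeta a-(\zeta a)^2-O(h^2)\ge1/2 .
\]
Fix $T_1\in(T_*,\min(T,T_*+h))$, and let $\zeta_1,\ell_1$ be the values of $\zeta,\ell$ at $T_1$. The last inequality gives $\Lambda(T_1)=O(\zeta_1^2)$.

Change the basis of the plane to $(1;0)/\zeta_1$ and $w(1;0)+\ell_1(w;1)$. The equations \eqref{eq:hubresp} and \eqref{eq:five} keep their form, with unknowns
\[
\hat d=d/\zeta_1,\qquad\hat v=v/\zeta_1,\qquad\hat\zeta=d+\ell_1\zeta,\qquad\hat y=\ell_1y-\delta v .
\]
At time $T_1$,
\[
\|\psi_{\hat d}\|^2=\frac{S+\ell_1^2\Lambda}{\zeta_1^2},\qquad\|\psi_{\hat v}\|\le C,\qquad\|\psi_{\hat\zeta}\|^2=S,\qquad\psi_{\hat y}=-\psi_\nu .
\]
So the new unknowns are bounded in $H^1(0,T_1)$. Moreover $\hat d(T_1)=-\ell_1+o(1)$ stays away from zero. Since $\int_0^{T_1}\|E\|^2\to0$ and $\delta\hat\zeta\to0$, Gronwall's inequality gives
\begin{equation}\label{eq:final}
g-\cosh\to0,\qquad\hat y-\ell_1\cos\to0
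\end{equation}
in $H^1(0,T_1)$.

On $[T_1,T]$ the system is a regular perturbation of the one with $\epsilon=\delta=0$. Indeed, in that system $\theta^0=\psi_{\hat d}/\hat d$, and $f=\hat d'/\hat d=\|\theta^0\|^2$ solves $f'=1-f^2$. So $|\hat d|$ is bounded and increasing, the equations for $\hat\zeta,\hat v,\hat y$ are linear, and $\hat D=\hat d\hat y$ stays away from zero because $T<3\pi/2$. Hence the solution exists up to $T$, and the $H^1$ bounds and \eqref{eq:final} hold on $[0,T]$.

Finally, write the planar part of the initial state as
\[
(x^0_0;\bar x_0)=c_1(\hat d;-\epsilon w\hat v)(T)+c_2(w\hat\zeta;\hat y)(T).
\]
Cramer's rule gives $c_1=O(w)$ and $c_2=\bar x_0/\hat y(T)+o(1)$. At time to go $s$, the mean of the crowd is
\[
c_2\hat y(s)-c_1\epsilon w\hat v(s)=\bar x_0\frac{\cos s}{\cos T}+o(1)\qquad\text{in }H^1(0,T),
\]
and deviations from the mean are multiplied by $g(s)/g(T)$. This is \eqref{eq:ex}. The cost of the hub is $\frac12\|c_1\psi_{\hat d}+c_2w\psi_{\hat\zeta}\|^2=O(w^2)$. \qed

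\end{document}
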